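# Tight Query Complexity of Active Learning for Two-Layer Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are expensive, one wants to know how many are needed to train a model to within a factor $1+\epsilon$ of its best loss. For two-layer networks on $\mathbb R^d$ with quadratic activation, Chen, Song, Sun, Yin and Zhuo state a bound of $O(d^2/\epsilon)$ labels, obtained by treating the networks as a linear family, and ask for a lower bound. A narrow network has far fewer than $d^2$ parameters, so one might expect it to need fewer labels. We show that it needs more. For every polynomial activation of fixed degree $p\ge2$ and every width from $1$ to $c_pd^{p-1}$, the query complexity is $\Theta(d^p/\epsilon^2)$, even for adaptive algorithms. Learning the entire linear span takes only $\Theta(d^p/\epsilon)$ labels. For quadratic activation we settle every width and every choice of output signs: the answer is $\Theta(d^2/\epsilon)$ if the class of networks is convex and $\Theta(d^2/\epsilon^2)$ otherwise.

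## 1 Introduction

An active learner sees the unlabeled data and chooses which labels to pay for. For least squares over a linear family of dimension $N$, the cost is known: $\Theta(N/\epsilon)$ labels give a loss within a factor $1+\epsilon$ of the optimum [CP19].

Chen, Song, Sun, Yin and Zhuo [CSS+23] bring this theory to two-layer networks by expanding a network in a nearly orthonormal basis of polynomials. For quadratic activation they state a bound of $O(d^2/\epsilon)$ labels for every width $m$, and they leave lower bounds open. Their reduction discards the structure of the network. A single neuron has $d$ parameters, yet it is charged for all $\binom{d+1}2$ quadratic forms. This leads to the question:

> *Does a narrow network need fewer labels than the linear family that it spans?*

For polynomial activations it needs more, by a factor of order $1/\epsilon$. Our contributions are as follows.

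- For every activation of degree $p\ge2$ and every width $1\le m\le c_pd^{p-1}$, the query complexity is $\Theta(d^p/\epsilon^2)$. There is no logarithmic gap, and the range of widths is optimal up to the constant.
- If the learner may output any function, the query complexity is $\Theta(d^p/\epsilon)$ at every width. Thus narrowness saves nothing even then.
- For quadratic activation we classify all architectures. The bound of [CSS+23] is optimal for wide networks and does not hold for narrow ones.
- The $d^p/\epsilon^2$ bound survives overparameterization. For fixed $m$, under a condition on the output signs when $p\ge3$, it holds at every output width below $2m$.

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 states the results for general polynomial activations, and Section 5 states those for quadratic activation. Section 6 explains the ideas, and Section 7 concludes. All proofs are in the appendix.

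## 2 Related Work

**Active regression with constraints.** In passive learning, nonconvexity is known to force a $1/\epsilon^2$ rate [LBW98]. The closest active result is that of Gajjar, Kumar, Makkar, Musco and Zhou [GKM+26]. For least squares over a subset of $\mathbb R^N$, they give upper bounds of at most $\widetilde O(N/\epsilon^2)$ in general and $\widetilde O(N/\epsilon)$ for convex sets. They also construct a nonconvex set that needs $\Omega(N/\epsilon^2)$ labels, by encoding an unknown sign in each coordinate. We reach the same order, with $N\asymp d^p$, for a class with only $d$ parameters. Our upper bounds use their approach of fitting and then projecting, together with ideas from star and midpoint estimators [Aud07, LRS15, KRV22]. The lower bounds are our main contribution.

**Active learning of a single neuron.** For Lipschitz activations, a number of labels nearly linear in $d$ suffices if the error may include a term proportional to the squared norm of the optimal preactivations [GTX+24]. The tight bound for squared loss in that model is $\widetilde\Theta(d/\epsilon^2)$ [LT25]. Without that term, a ReLU needs exponentially many labels [GHM23]. Lower bounds for $\ell_p$ losses hide one large label among nearly orthogonal points [MMWY22, ILTW26]. We borrow the hidden label, and the step in [ILTW26] that bounds how many hiding places one output can serve. A factor $d^p$ also occurs in polynomial bandits [HHK+21], where the goal is to maximize a well-specified reward.

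**Low-rank models.** Eigel, Schneider and Trunschke [EST20] observe that the quantity controlling their sampling upper bounds is as large for low-rank tensors as for the ambient space. Our lower bounds apply to every algorithm. To pass from one neuron to many, we use a tangent-space count in the style of Terracini's lemma. Irreducibility of a group action is used for such counts in [BC23].

## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|h\|_D^2=\mathbb E_{x\sim D}[h(x)^2]$. The degree $p\ge2$ is fixed, and asymptotic notation hides constants that depend only on $p$. The space of real polynomials of degree at most $p$ on $\mathbb R^d$ is $V$. A *form* is a homogeneous polynomial of degree $p$.

### 3.1 Two-layer networks

Let $\phi$ be a polynomial of degree $p$ and let $a\in\{\pm1\}^m$. As in [CSS+23], the output signs are fixed and the first layer is unconstrained:
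$$\mathcal F=\Big\{x\mapsto \tfrac1{\sqrt m}\sum_{r=1}^m a_r\phi(w_r^\top x)\ :\ w_1,\dots,w_m\in\mathbb R^d\Big\}.$$
We write $\mathcal N_{m'}$ for the networks of width $m'$ with activation $\phi$, arbitrary real output weights and arbitrary biases.

### 3.2 Active learning

An instance is a distribution $(D,Y)$ of pairs $(x,y)$ with $\|x\|_2\le1$ and $\mathbb E[y^2]<\infty$. Let $L(h)=\mathbb E[(h(x)-y)^2]$ and $\mathrm{OPT}=\inf_{f\in\mathcal F}L(f)$.

We count only labels, so the algorithm is given $D$. It adaptively chooses points $x$ in the support of $D$ and receives independent draws from $Y(x)$. Such an algorithm can simulate one that works with an unlabeled pool of any size. Our lower bounds therefore hold in the model of [CSS+23].

**Definition 3.1 (Query complexity).** Fix $\epsilon,\epsilon_0\in(0,1)$. For a class $\mathcal H$, let $Q(\mathcal H)$ be the least $q$ such that some algorithm, on every instance, uses at most $q$ labels and outputs $h\in\mathcal H$ that with probability at least $2/3$ satisfies
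$$L(h)\le(1+\epsilon)\,\mathrm{OPT}+\epsilon_0.\tag{1}$$

The *proper* query complexity is $Q(\mathcal F)$. We write $Q(\mathrm{all})$ when any output is allowed. The term $\epsilon_0$ accommodates infima that are not attained, and none of our bounds depends on it.

## 4 Query Complexity of Networks with Polynomial Activation

Our main result determines the query complexity from one neuron up to a constant fraction of the width at which the network has $d^p$ parameters.

**Theorem 4.1 (Informal version of Theorem F.2).** Suppose that

- $\phi$ is any polynomial of degree $p\ge2$, and the signs $a$ are arbitrary;
- $d$ is large and $\epsilon$ is small, each in terms of $p$ alone;
- $1\le m\le c_pd^{p-1}$.

Then $Q(\mathcal F)=\Theta(d^p/\epsilon^2)$ and $Q(\mathrm{all})=\Theta(d^p/\epsilon)$.

The restriction on $m$ is needed. If $\phi(t)=t^p$ and each sign occurs at least $(2d)^{p-1}$ times, then $Q(\mathcal F)=\Theta(d^p/\epsilon)$.

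The lower bound extends to learners that output a wider network.

**Theorem 4.2 (Informal version of Theorem F.1 and Lemma E.1).** Suppose that

- $m$ is fixed, $d$ is large and $\epsilon$ is small;
- $m=1$, or $p=2$, or each sign occurs at least $2p$ times in $a$.

Then, with constants depending on $p$ and $m$,
$$Q(\mathcal N_{m'})=\begin{cases}\Theta(d^p/\epsilon^2),& m\le m'<2m,\\ \Theta(d^p/\epsilon),& m'\ge2m.\end{cases}$$

## 5 Query Complexity of Networks with Quadratic Activation

In this section $\phi(t)=t^2$. Section 5.1 classifies all architectures, and Section 5.2 compares the result with [CSS+23].

### 5.1 Result for every width

Let $m_+$ and $m_-$ count the positive and negative signs in $a$. Then $\mathcal F$ consists of the quadratic forms with at most $m_+$ positive and at most $m_-$ negative eigenvalues. It is convex exactly when neither $m_+$ nor $m_-$ lies in $[d-1]$.

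**Theorem 5.1 (Informal version of Theorem G.2).** For large $d$, small $\epsilon$, and every $m$ and $a$,
$$Q(\mathcal F)=\begin{cases}\Theta(d^2/\epsilon),&\mathcal F\text{ is convex},\\ \Theta(d^2/\epsilon^2),&\text{otherwise}.\end{cases}$$

For example, if all signs are positive, passing from width $d-1$ to width $d$ reduces the number of labels by a factor of order $1/\epsilon$.

### 5.2 Result for the recovery guarantee

Theorem 5.4 of [CSS+23] is phrased through the recovery guarantee $\|h-f^*\|_D^2\le\epsilon\cdot\mathrm{OPT}$, where $f^*$ is an optimal network. For a linear family this is equivalent to (1) with $\epsilon_0=0$. The class $\mathcal F$ is linear when $m_+,m_-\ge d$, and there Theorem 5.1 shows that $O(d^2/\epsilon)$ is optimal. For narrow networks the two guarantees differ, and we use (1) for the following reason.

**Theorem 5.2 (Informal version of Theorem G.3).** For one quadratic neuron, no finite number of labels achieves the recovery guarantee.

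## 6 Overview of Techniques

**High-level approach.** A standard proof of a $1/\epsilon^2$ bound makes the learner decide many independent biased coins. A neuron has only $d$ parameters with which to report its decisions. We instead make the learner find one biased coin among $M\approx d^p$. The answer takes only $O(\log d)$ bits, but finding it takes $M/\epsilon^2$ labels.

**Many tied neurons.** We build an instance with optimal loss $1$ and $M$ optimal neurons. The $j$-th neuron incurs a constant fraction of its loss at a single point $x_j$. The points $x_j$ form a $2p$-wise independent family of sign vectors. The loss has degree $2p$ in the weights, so it cannot distinguish this family from the whole cube. Flipping signs of the weights therefore produces exact ties.

**Breaking the tie.** With probability about $\epsilon^2$, we replace the label of one hidden $x_j$ by a large value. This adds $1$ to every loss and gives the $j$-th neuron an advantage of order $\epsilon$. A successful output must also be large at $x_j$. A function of bounded loss is that large at only $O(1)$ of the points, so the learner must find the hidden point.

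**Using up neurons.** For width $m$, we force the network to compute a fixed sum $T$ of $m-1$ powers on separate coordinates. The difficulty is that large neurons can nearly cancel, so the relevant notion is border rank, and we cannot assume that it is additive. A dimension count shows that, for generic $T$, only one neuron remains available.

**Locking neurons together.** To defeat $k-1$ extra neurons, we force the output to repeat the same form on $k$ blocks of coordinates. Anything other than a single power then costs at least $2k$ neurons.

## 7 Conclusion

We have determined, up to constants, the query complexity of quadratic networks of every width and of degree-$p$ networks up to width $c_pd^{p-1}$. Two gaps remain. For $p\ge3$ we do not locate the exact width at which the rate changes. With $k-1$ extra neurons, our bounds differ by a factor of up to $k^p$. Our hard instances use rare large labels, as the agnostic model permits, so they do not rule out savings under tail assumptions on the labels.

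# Appendix

**Roadmap.** Section A collects definitions and tools. Section B turns tied networks into a lower bound, and Section C constructs the ties for one neuron. Section D supplies the algebra for larger widths. Section E proves the upper bounds. Sections F and G prove the theorems.

## A Preliminary

### A.1 Definitions

Replacing $(\phi,a)$ by $(-\phi,-a)$ if necessary, we assume that $\phi$ has a positive leading coefficient. A *limit network* is a form $f=\sum_{r=1}^ma_r(w_r^\top x)^p$. Scaling the $w_r$ by a suitable constant times $R^{1/p}$ gives networks $f^{(R)}\in\mathcal F$ with $f^{(R)}/R\to f$ as $R\to\infty$.

A form has *border rank* at most $m'$ if it is a limit of real linear combinations of $m'$ $p$-th powers of linear functions. Let $\mathcal B_{m'}\subseteq V$ consist of the polynomials whose degree-$p$ part has border rank at most $m'$.

By a *cone* we mean a class of functions closed under $h(x)\mapsto\alpha h(\beta x)$ for $\alpha,\beta>0$. The class $\mathcal B_{m'}$ is a closed cone containing $\mathcal N_{m'}$.

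**Definition A.1 (Lists and perturbations).** A *list* is a finite sequence of entries $(x_i,\mu_i,y_i)$, each with a point, a positive weight and a label. Its loss is $L_0(h)=\sum_i\mu_i(h(x_i)-y_i)^2$. The entries $j\in[M]$ are *marked*, and we put $r_j(h)=\sqrt{\mu_j}\,(h(x_j)-y_j)$.

Fix $\tau\in(0,1]$ and signs $\sigma_j$. In the *$j$-th perturbation*, each query to entry $j$ returns $y_j+\sigma_j/\sqrt{\tau\mu_j}$ with probability $\tau$, and $y_j$ otherwise. The other labels are unchanged. We denote the resulting loss by $L_j$.

The definitions give
$$\sum_{j=1}^Mr_j(h)^2\le L_0(h),\qquad L_j(h)=L_0(h)+1-2\sqrt\tau\,\sigma_jr_j(h).\tag{2}$$
If $L_j(h)\le2$, then (2) gives $L_0(h)\le1+2\sqrt{L_0(h)}$. Hence
$$L_j(h)\le2\ \Longrightarrow\ L_0(h)\le6.\tag{3}$$

A list becomes an instance once we normalize its weights and shrink its points into the unit ball. The first operation multiplies all losses by one constant. The second preserves $\mathcal F$ and every cone. We let algorithms query entries by index, which can only help them when two entries share a point.

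### A.2 Tools

**Fact A.2 ([ABI86]).** For each $n$ there is a sequence $c_1,\dots,c_M\in\{\pm1\}^n$, with $n^p<M\le(2n)^p$, whose uniformly random element $c$ has $2p$-wise independent uniform coordinates.

This is the dual BCH construction over a field of size $2^t\in(n,2n]$. It follows that $\mathbb E[(w^\top c)^{2p}]$ has the same value as for independent signs. In particular, this value is unchanged by sign flips of $w$ and is at most $\kappa\|w\|_2^{2p}$, where $\kappa=(2p-1)!!$.

**Theorem A.3 (Theorem 2.3 and Lemma 5.1 of [CP19], with Markov's inequality).** Let $g$ minimize $L$ over a linear family of dimension $N$, and let $\eta\in(0,1)$. Given $D$ and $O(N/\eta)$ labels, one can find $\widehat g$ in the family such that $\|\widehat g-g\|_D^2\le\eta L(g)$ with probability at least $0.9$.

**Fact A.4 (Jacobian criterion).** The Zariski closure of the image of a polynomial map between complex vector spaces has dimension equal to the maximum rank of its differential.

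## B Sufficient Condition for a Lower Bound

Section B.1 bounds the cost of finding the perturbed entry. Section B.2 shows that ties force the learner to find it.

### B.1 Finding the Perturbed Entry

**Lemma B.1.** Suppose that

- each possible output is declared acceptable for at most $M/3$ of the perturbations;
- an algorithm with a budget of $q$ labels returns an acceptable output with probability at least $2/3$ on every perturbation.

Then $q\ge M/(3\tau)$.

*Proof.* Run the algorithm on the unperturbed list. Let $h_0$ be its output and let $n_j$ count its queries to entry $j$. With the same internal randomness, the run on perturbation $j$ is identical unless one of these $n_j$ queries returns the altered label. That has probability at most $\tau\,\mathbb E[n_j]$. Therefore
$$\frac23\le\frac1M\sum_{j=1}^M\big(\Pr[h_0\text{ is acceptable for }j]+\tau\,\mathbb E[n_j]\big)\le\frac13+\frac{\tau q}M,$$
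where the first step averages the success probabilities, and the second uses the first hypothesis and $\sum_jn_j\le q$. ∎

**Lemma B.2.** Suppose that

- $\mathcal H$ is a cone and $f_1,\dots,f_M$ are limit networks;
- each $h\in\mathcal H$ satisfies $L_j(h)\le(1+\epsilon)L_j(f_j)+\epsilon$ for at most $M/3$ indices $j$.

Then $Q(\mathcal H)\ge M/(3\tau)$.

*Proof.* Multiply all labels by $R$, run an algorithm that satisfies (1), and divide its output by $R$. On perturbation $j$, with probability at least $2/3$, the resulting $h\in\mathcal H$ satisfies
$$L_j(h)\le(1+\epsilon)L_j\big(f_j^{(R)}/R\big)+\epsilon_0R^{-2}\sum_i\mu_i.$$
For large $R$, the right side is at most $(1+\epsilon)L_j(f_j)+\epsilon$ for every $j$. Apply Lemma B.1. ∎

### B.2 From Ties to a Lower Bound

Split the variables as $x=(u,z)$, where $u$ may be empty. The next lemma requires the tied networks to be optimal only within an affine subspace. Additional entries then confine the learner to a neighborhood of that subspace.

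**Lemma B.3.** Suppose that

- $\mathcal H\subseteq V$ is a closed cone;
- $f_j=T(u)+G_j(z)$, for $j\in[M]$, are limit networks, where $T$ and the $G_j$ are forms;
- $Z=\{z:G_1(z)=\dots=G_M(z)\}$ and $\mathcal A=\{T(u)+G(z):G\text{ is a form equal to }G_1\text{ on }Z\}$;
- a list has $L_0(f_j)=\Lambda>0$ for all $j$, and $L_0(h)\ge\Lambda$ for all $h\in\mathcal H\cap\mathcal A$;
- $|r_j(f_j)|\ge\gamma\sqrt\Lambda$ for all $j$, where $M\ge72/\gamma^2$ and $\epsilon\le\gamma/6$.

Then $Q(\mathcal H)\ge\gamma^2M/(108\epsilon^2)$.

*Proof.* Scale the weights so that $\Lambda=1$.

**Step 1: enforcing $\mathcal A$.** We add unmarked entries so that the enlarged list satisfies
$$L_0(f_j)\le1+\epsilon\ \text{ for all }j,\qquad L_0(h)\ge1-\epsilon\ \text{ for all }h\in\mathcal H.\tag{4}$$
Choose a finite set $U\subset\mathbb R^d$ such that $|h|^2=\sum_{x\in U}h(x)^2$ defines a norm on $V$. Choose a finite $Z_0\subseteq Z$ such that every form vanishing on $Z_0$ vanishes on $Z$. Both exist by finite dimensionality. For $\theta,\delta>0$, add

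1. the points of $U$, with weight $\theta$ and label $0$;
2. the points $(u,\delta z)$ for $(u,z)\in U$, with weight $\delta^{1-2p}$ and label $T(u)$;
3. the points $(0,z)$ for $z\in Z_0$, with weight $1/\delta$ and label $G_1(z)$.

These entries add $\theta|f_j|^2+\delta|G_j|^2$ to the loss of $f_j$. Fix $\theta$ with $\theta|f_j|^2\le\epsilon/2$ for all $j$. The first part of (4) then holds for all small $\delta$.

Suppose the second part fails for some $h_\delta\in\mathcal H$ along a sequence $\delta\to0$. The entries of type 1 keep $h_\delta$ bounded, so a subsequence converges to some $h\in\mathcal H$.

Write $h_\delta-T=\sum_{i=0}^pg_{\delta,i}$, where $g_{\delta,i}$ is homogeneous of degree $i$ in $z$. The entries of type 2 give $\delta^{1-2p}|\sum_i\delta^ig_{\delta,i}|^2\le1$. Projection onto each degree in $z$ is a fixed linear map, so $|g_{\delta,i}|=O(\delta^{p-i-1/2})$. This tends to zero for $i<p$. Since the total degree is at most $p$, it follows that $h-T$ is a form in $z$ alone.

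The entries of type 3 show that this form equals $G_1$ on $Z_0$, and hence on $Z$. Thus $h\in\mathcal H\cap\mathcal A$, and its loss on the original list is at most $1-\epsilon$. This is a contradiction, so (4) holds for small $\delta$.

**Step 2: perturbing.** Let $\sigma_j$ be the sign of $r_j(f_j)$ and let $\sqrt\tau=6\epsilon/\gamma$. By (2) and (4), $L_j(f_j)\le2-11\epsilon$. Suppose that $h\in\mathcal H$ satisfies $L_j(h)\le(1+\epsilon)L_j(f_j)+\epsilon$. Then $L_j(h)\le2-8\epsilon$, and
$$2\sqrt\tau\,\sigma_jr_j(h)=L_0(h)+1-L_j(h)\ge7\epsilon,$$
where the first step is (2) and the second uses (4). So $|r_j(h)|\ge\gamma/2$, while $L_0(h)\le6$ by (3). By (2), this happens for at most $24/\gamma^2\le M/3$ indices $j$. Lemma B.2 gives $Q(\mathcal H)\ge M/(3\tau)=\gamma^2M/(108\epsilon^2)$. ∎

## C Hard Instances for One Neuron

### C.1 Tied Neurons

Write points of $\mathbb R^{1+n}$ as $(\zeta_0,\zeta)$, with standard basis $e_0,\dots,e_n$. For $w\in\mathbb R^n$, let $S_w=(\zeta_0+w^\top\zeta)^p$.

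**Lemma C.1.** There is $\gamma=\gamma(p)>0$ with the following property. For every $n$ there are a list on $\mathbb R^{1+n}$ with $M>n^p$ marked entries and vectors $w^1,\dots,w^M$ such that

- the $w^j$ differ only in the signs of their coordinates;
- each $w^j$ minimizes $L_0(S_w)$, and the minimum $\Lambda$ is positive;
- $r_j(S_{w^j})\ge\gamma\sqrt\Lambda$.

*Proof.* Define the even polynomial
$$\psi(t)=\big((1+t)^p-2^p\big)^2+\big((1-t)^p-2^p\big)^2.$$
Put $\Delta=\psi(0)-\psi(1)=2^p(2^p-4)+2>0$ and $\lambda=\Delta/(2\kappa)$. Since $\psi$ is nonnegative and is Lipschitz on $[-1,1]$, there is $C=C(p)$ with $\psi(t)\ge\psi(0)-C|t|$ for all real $t$.

Take $c_1,\dots,c_M$ from Fact A.2. The marked entries are the points $(0,c_j/\sqrt n)$, with weight $\lambda/M$ and label $0$. The other entries are the points $e_0\pm e_i$ for $i\in[n]$, with weight $1/n$ and label $2^p$. Then
$$L_0(S_w)=\frac1n\sum_{i=1}^n\psi(w_i)+\lambda\,\mathbb E\big[(w^\top c/\sqrt n)^{2p}\big].$$
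This function is coercive and invariant under sign flips, so it has a minimizer $w^*$ with nonnegative coordinates. We have
$$\psi(0)-\frac Cn\sum_iw_i^*\le\Lambda\le\psi(1)+\lambda\kappa=\psi(0)-\frac\Delta2,$$
where the first step uses the choice of $C$, the second evaluates the loss at the all-ones vector, and the third uses the choice of $\lambda$. Hence $\sum_iw_i^*\ge\beta n$ with $\beta=\Delta/(2C)$.

Let $w^j$ be the coordinatewise product of $w^*$ and $c_j$. It is also a minimizer. Since $M\le(2n)^p$,
$$r_j(S_{w^j})=\sqrt{\lambda/M}\,\Big(\sum_iw_i^*/\sqrt n\Big)^p\ge\sqrt\lambda\,\beta^p2^{-p/2}.$$
In particular $\Lambda>0$. As $\Lambda\le\psi(0)$, we may take $\gamma=\sqrt{\lambda/\psi(0)}\,\beta^p2^{-p/2}$. ∎

### C.2 Unrestricted Outputs

**Lemma C.2.** Let $\gamma_0=(2^p\kappa)^{-1/2}$. If $d^p\ge6/\gamma_0^2$ and $\epsilon\le\gamma_0^2/4$, then $Q(\mathrm{all})\ge\gamma_0^2d^p/(12\epsilon)$ for every $m$ and $a$.

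*Proof.* Apply Fact A.2 with $n=d$. Use only the marked entries $(c_j/\sqrt d,\,1/M,\,0)$, with $\sigma_j=a_1$ and $\tau=4\epsilon/\gamma_0^2$.

The limit network $f_j=2a_1\sqrt{\epsilon/\kappa}\,(c_j^\top x)^p$ has $L_0(f_j)\le4\epsilon$ and $\sigma_jr_j(f_j)\ge2\gamma_0\sqrt\epsilon$. By (2), $L_j(f_j)\le1-4\epsilon$.

If $L_j(h)\le(1+\epsilon)L_j(f_j)+\epsilon$, then $L_j(h)\le1-2\epsilon$. Therefore
$$2\sqrt\tau\,|r_j(h)|\ge L_0(h)+2\epsilon\ge2\sqrt{2\epsilon L_0(h)},$$
where the first step uses (2) and the second is the AM–GM inequality. Thus $r_j(h)\ne0$ and $r_j(h)^2\ge\gamma_0^2L_0(h)/2$. By (2), this holds for at most $2/\gamma_0^2\le M/3$ indices. Apply Lemma B.2. ∎

## D Bounds for Border Rank

Section D.1 shows how to occupy all but a few neurons. Section D.2 forces the remaining neurons to act together.

### D.1 Using Up Neurons

**Lemma D.1.** Suppose that

- $k\ge1$, $s\ge0$ and $a_1,\dots,a_{k+s}\in\{\pm1\}$;
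- $b\ge2k$ and $4k(s+2k)b\le N:=\binom{b+p-1}p$.

Then there are $v_1,\dots,v_s\in\mathbb R^b$ such that $T_v(u)=\sum_{r=1}^sa_{k+r}(v_r^\top u)^p$ has the following property. Let $S$ be a real form and let $X_1,\dots,X_k$ be disjoint blocks of new variables. If
$$T_v(u)+\sum_{r=1}^ka_rS(X_r)$$
has border rank at most $s+2k-1$, then $S=\pm\ell^p$ for a real linear function $\ell$.

*Proof.* We work in the $N$-dimensional space of complex forms in $u$, where signs can be absorbed into powers. Let $\Sigma_t$ be the Zariski closure of the set of sums of $t$ $p$-th powers of linear functions. Put $\rho=\dim\Sigma_s$ and $\Sigma=\Sigma_{s+2k-1}$. Each summand has $b$ parameters, so Fact A.4 gives
$$\rho\le sb,\qquad\dim\Sigma\le\rho+(2k-1)b.\tag{5}$$

**Step 1: a dimension count.** For $j\in[p-1]$ and complex linear functions $\ell_r,\ell_r'$ of $u$, define
$$\Psi_j(v,\ell,\ell')=T_v+\sum_{r=1}^k\ell_r^{\,j}(\ell_r')^{p-j}.$$
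We claim that the image of $\Psi_j$ is not contained in $\Sigma$.

At $(u_1,u_2)$, the differential of $(\ell,\ell')\mapsto\ell^j(\ell')^{p-j}$ has image
$$E=\{u_1^{j-1}u_2^{p-j-1}(u_2\ell+u_1\ell'):\ell,\ell'\text{ linear}\},$$
which has dimension $2b-1$. For a unitary change of variables $g$, the image at $(gu_1,gu_2)$ is $gE$.

The unitary group acts irreducibly on forms and preserves a Hermitian inner product. Let $P_W$ denote the orthogonal projection onto a subspace $W$. For Haar-random $g$, Schur's lemma gives $\mathbb E[P_{gE}]=\frac{2b-1}NI$. Hence, if $\dim W\le N/(4k)$,
$$\mathbb E[\dim(W\cap gE)]\le\mathbb E[\operatorname{tr}(P_WP_{gE})]\le\frac{2b-1}{4k}.$$
So adding some $gE$ to $W$ raises the dimension by at least $(1-\frac1{4k})(2b-1)$.

Start with the image of the differential of $v\mapsto T_v$ at a point where it has rank $\rho$, and add $k$ such subspaces in turn. The dimension never exceeds $(s+2k)b\le N/(4k)$, so each addition is justified. At the corresponding point, the differential of $\Psi_j$ has rank at least
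$$\rho+\big(k-\tfrac14\big)(2b-1)=\rho+(2k-1)b+\big(\tfrac b2-k+\tfrac14\big)>\dim\Sigma,$$
where the last step uses $b\ge2k$ and (5). Fact A.4 proves the claim.

**Step 2: choosing $v$.** For each $j$, consider the set of $v$ such that $\Psi_j(v,\ell,\ell')\in\Sigma$ for all $\ell,\ell'$. It is Zariski closed, and by Step 1 it is not the whole space. Real points are Zariski dense, so we can choose a real $v$ outside all $p-1$ of these sets.

**Step 3: degenerating $S$.** Let $S\ne0$ satisfy the border rank condition, and choose a real $\xi$ with $S(\xi)\ne0$. For real $\zeta$, consider the binary form $S(\alpha\xi+\beta\zeta)$.

Suppose first that it is the $p$-th power of a complex linear function for every $\zeta$. Comparing the coefficients of $\alpha^p$ and $\alpha^{p-1}\beta$ shows that it equals $S(\xi)(\alpha+\beta\ell(\zeta))^p$, where $\ell(\zeta)=\zeta^\top\nabla S(\xi)/(pS(\xi))$. Thus $S=S(\xi)\ell^p$, as required.

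Otherwise, for some $\zeta$ it has a linear factor of multiplicity exactly $j\in[p-1]$. After a complex linear change of $(\alpha,\beta)$, it becomes
$$\alpha^j\beta^{p-j}+\sum_{i>j}\theta_i\alpha^i\beta^{p-i}.$$
Restrict each block $X_r$ to this plane and substitute $\alpha=\delta^{p-j}\ell_r(u)$ and $\beta=\delta^{-j}\ell_r'(u)$. Linear substitutions are continuous and send powers to powers, so the resulting form in $u$ lies in $\Sigma$.

The term $\alpha^i\beta^{p-i}$ acquires the factor $\delta^{p(i-j)}$. Letting $\delta\to0$ gives
$$T_v+\sum_{r=1}^ka_r\ell_r^{\,j}(\ell_r')^{p-j}\in\Sigma\qquad\text{for all }\ell,\ell'.$$
The signs $a_r$ can be absorbed into the $\ell_r$, so this contradicts Step 2. ∎

### D.2 Locking Neurons Together

**Lemma D.2.** Suppose that

- $X=(X_1,\dots,X_k)$ with $X_r\in\mathbb R^{1+n}$, and $G_j(X)=\sum_{r=1}^ka_rS_{w^j}(X_r)$ with $w^j$ from Lemma C.1;
- $Z$ is the set on which $G_1,\dots,G_M$ all agree;
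- $k=1$, or $p=2$, or each sign occurs at least $2p$ times among $a_1,\dots,a_k$.

Then every form $G$ that equals $G_1$ on $Z$ is $\sum_ra_rS(X_r)$ for a form $S$ with $S(e_0)=1$.

*Proof.* Put $H=G-G_1$. It suffices to show that $H=\sum_ra_rS'(X_r)$ for some form $S'$. The value $S(e_0)=1$ then follows by evaluating at $(e_0,0,\dots,0)\in Z$. For $k=1$ there is nothing more to prove.

**The case $p=2$.** View $X$ as a matrix with columns $X_r$ and rows $\xi_0,\dots,\xi_n\in\mathbb R^k$. Let $\langle\xi,\xi'\rangle_a=\sum_ra_r\xi_r\xi'_r$. If $A^j$ is the matrix of $S_{w^j}$, then $G_j=\sum_{i,i'}A^j_{ii'}\langle\xi_i,\xi_{i'}\rangle_a$.

The diagonal of $A^j$ does not depend on $j$. So $Z$ contains every $X$ with one nonzero row, and every $X$ with exactly two nonzero rows that are orthogonal for $\langle\cdot,\cdot\rangle_a$.

The first kind of point shows that $H=\sum_{i<i'}\langle B_{ii'}\xi_i,\xi_{i'}\rangle_a$ for some matrices $B_{ii'}$. The second shows that $B_{ii'}\xi$ is orthogonal to every vector orthogonal to $\xi$. By nondegeneracy, every nonzero $\xi$ is an eigenvector of $B_{ii'}$. So each $B_{ii'}$ is a scalar, and $H$ has the required shape.

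**The case of $2p$ copies of each sign.** The set $Z$ contains every $X$ with $\sum_ra_rX_r^{\otimes p}=0$, because all $G_j$ vanish there. Let
$$\Gamma=\{(\alpha,\beta,\omega)\in\mathbb R_{>0}^3:\alpha^p+\beta^p=\omega^p\}.$$
The Fermat polynomial is irreducible, and the real surface $\Gamma$ is Zariski dense in its zero set. So no nonzero polynomial of degree below $p$ vanishes on $\Gamma$.

Fix distinct blocks $r_1,\dots,r_t$ with $t\ge2$, and positive degrees $p_1+\dots+p_t=p$. Extend these blocks to disjoint triples $(r_i,r_i',r_i'')$ with $a_{r_i}=a_{r_i'}=-a_{r_i''}$. This needs at most $2p$ indices of each sign.

Fix arbitrary vectors $x_1,\dots,x_t$. Assign $(\alpha_ix_i,\beta_ix_i,\omega_ix_i)$ to the $i$-th triple and zero to all other blocks. Then $H$ becomes a polynomial in $t$ triples of scalars, and it vanishes on $\Gamma^t$.

Each triple can be scaled separately, so the component of multidegree $(p_1,\dots,p_t)$ also vanishes on $\Gamma^t$. Every $p_i$ is below $p$. Treating one triple at a time, we conclude that this component is identically zero. Setting every triple to $(1,0,0)$ shows that the part of $H$ of degree $p_i$ in each $X_{r_i}$ is zero.

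Thus no monomial of $H$ involves two blocks, and $H=\sum_rH_r(X_r)$. If $a_r=-a_{r'}$, setting $X_r=X_{r'}$ and all other blocks to zero gives $H_r=-H_{r'}$. Hence $H_r=a_rS'$ for a single form $S'$. ∎

## E Upper Bounds on the Number of Labels

Identify polynomials that agree $D$-almost everywhere, and let $\overline{\mathcal F}$ be the closure of $\mathcal F$ in the norm $\|\cdot\|=\|\cdot\|_D$. We make no claim about the running time of the following procedure.

> **Algorithm 1: Fit the span, then project**
>
> 1. Apply Theorem A.3 to $V$ with accuracy $\eta$ to obtain $\widehat g$.
> 2. Let $f_1\in\overline{\mathcal F}$ minimize $\|f-\widehat g\|$.
> 3. Let $f_2\in\overline{\mathcal F}$ maximize $\frac18\|f-f_1\|^2-\frac12\|f-\widehat g\|^2$.
> 4. Return $f_1$ for a proper output, or $\widehat f=(f_1+f_2)/2$ for an output of width $2m$.

**Lemma E.1.** For every $m$ and $a$, we have $Q(\mathcal F)=O(d^p/\epsilon^2)$ and $Q(\mathcal N_{2m})=O(d^p/\epsilon)$. If $\mathcal F$ is convex, then $Q(\mathcal F)=O(d^p/\epsilon)$.

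*Proof.* Both optimizers exist by coercivity, and $\dim V=O(d^p)$. Let $g$ minimize $L$ over $V$. Put $\nu^2=L(g)$ and $\rho=\operatorname{dist}(g,\overline{\mathcal F})$. Then $L(h)=\nu^2+\|h-g\|^2$ on $V$, and $\mathrm{OPT}=\nu^2+\rho^2$. Condition on the event $\|\widehat g-g\|^2\le\eta\nu^2$.

For the proper output, take $\eta=\epsilon^2/64$. The triangle inequality gives $\|f_1-g\|\le\rho+2\|\widehat g-g\|\le\rho+\epsilon\nu/4$. Hence $L(f_1)\le(1+\epsilon/2)\mathrm{OPT}$.

For the midpoint, take $\eta=\epsilon/20$. On $\overline{\mathcal F}$, define
$$J(f)=\|f-\widehat g\|^2-\|f_1-\widehat g\|^2\ge0,\qquad\Phi(f)=\tfrac18\|f-f_1\|^2-\tfrac12J(f).$$
For every $f\in\overline{\mathcal F}$,
$$\begin{aligned}\|f-\widehat g\|^2-\|\widehat f-\widehat g\|^2&=J(f)+\Phi(f_2)+\tfrac12\|\widehat f-f_1\|^2\\&\ge\tfrac18\|f-f_1\|^2+\tfrac12\|\widehat f-f_1\|^2\\&\ge\tfrac1{10}\|f-\widehat f\|^2,\end{aligned}$$
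where the first step is the parallelogram law, the second uses $\Phi(f_2)\ge\Phi(f)$ and $J(f)\ge0$, and the third uses the triangle and Cauchy–Schwarz inequalities. Consequently,
$$L(\widehat f)-L(f)\le-\tfrac1{10}\|f-\widehat f\|^2+2\langle\widehat f-f,\widehat g-g\rangle\le10\|\widehat g-g\|^2.$$
So $L(\widehat f)\le(1+\epsilon/2)\mathrm{OPT}$.

Finally, replace $f_1$ and $f_2$ by members of $\mathcal F$ within distance $\sqrt{\epsilon\epsilon_0}/2$. This turns a loss $L$ into at most $(1+\epsilon/3)L+\epsilon_0$, which gives (1). The midpoint then lies in $\mathcal N_{2m}$, and it lies in $\mathcal F$ if $\mathcal F$ is convex. ∎

## F Results for Polynomial Activation

**Theorem F.1 (Formal version of the lower bound in Theorem 4.2).** There is $c=c(p)>0$ with the following property. Suppose that

- $\epsilon\le c$, $1\le k\le\min\{m,cd\}$ and $mk\le cd^{p-1}$;
- $k=1$, or $p=2$, or each sign occurs at least $2p$ times in $a$.

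Then $Q(\mathcal N_{m+k-1})=\Omega\big((d/k)^p/\epsilon^2\big)$.

*Proof.* If $k>1$ and $p>2$, replace $k$ by $\max\{k,4p\}\le m$. This enlarges the output class and changes only constants. In this case, also reorder the neurons so that the first $k$ include $2p$ of each sign.

Put $n=\lfloor d/(2k)\rfloor-1$, $b=d-k(n+1)\ge d/2$ and $s=m-k$. Write $x=(u,X_1,\dots,X_k)$ with $u\in\mathbb R^b$ and $X_r\in\mathbb R^{1+n}$. For small $c$ we have $b\ge2k$ and
$$4k(s+2k)b\le8mkb\le b^p/p!\le\binom{b+p-1}p.$$
Take $T=T_v$ from Lemma D.1 and $G_j$ from Lemma D.2. Each $f_j=T+G_j$ is a limit network.

Place the list of Lemma C.1 in the block $X_1$, with all other coordinates zero, and multiply its labels by $a_1$. Then $L_0(f_j)=\Lambda$ and $|r_j(f_j)|\ge\gamma\sqrt\Lambda$.

We apply Lemma B.3 with $z=X$ and $\mathcal H=\mathcal B_{m+k-1}$. Let $h\in\mathcal H\cap\mathcal A$. By Lemma D.2, $h=T+\sum_ra_rS(X_r)$ with $S(e_0)=1$. Since $m+k-1=s+2k-1$, Lemma D.1 gives $S=\pm\ell^p$. Together with $S(e_0)=1$, this means $S=(\ell/\ell(e_0))^p=S_w$ for some $w$. Hence $L_0(h)\ge\Lambda$ by Lemma C.1.

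For small $c$ we also have $n\ge d/(4k)$, $M>n^p\ge72/\gamma^2$ and $\epsilon\le\gamma/6$. Therefore
$$Q(\mathcal N_{m+k-1})\ge Q(\mathcal B_{m+k-1})\ge\frac{\gamma^2}{108\epsilon^2}\Big(\frac d{4k}\Big)^p,$$
where the first step uses $\mathcal N_{m+k-1}\subseteq\mathcal B_{m+k-1}$ and the second is Lemma B.3. ∎

Theorem 4.2 follows by taking $k=m$ and using Lemmas C.2 and E.1.

**Theorem F.2 (Formal version of Theorem 4.1).** There is $c=c(p)>0$ such that the following hold whenever $d\ge1/c$ and $\epsilon\le c$.

1. If $m\le cd^{p-1}$, then $Q(\mathcal F)=\Theta(d^p/\epsilon^2)$.
2. For every $m$, $Q(\mathrm{all})=\Theta(d^p/\epsilon)$.
3. If $\phi(t)=t^p$ and each sign occurs at least $(2d)^{p-1}$ times, then $Q(\mathcal F)=\Theta(d^p/\epsilon)$.

*Proof.* Part 1 combines Theorem F.1 for $k=1$, the inclusion $\mathcal F\subseteq\mathcal N_m$, and Lemma E.1. Part 2 combines Lemmas C.2 and E.1.

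For Part 3, group the terms of a form by monomials of degree $p-1$. This writes it as a sum of at most $d^{p-1}$ products of $p$ linear functions. The polarization identity
$$\ell_1\cdots\ell_p=\frac1{2^pp!}\sum_{\sigma\in\{\pm1\}^p}\sigma_1\cdots\sigma_p\Big(\sum_i\sigma_i\ell_i\Big)^p$$
expresses each product with $2^{p-1}$ neurons of each sign. So $\mathcal F$ is the space of all forms, which is convex. Apply Lemmas C.2 and E.1. ∎

## G Results for Quadratic Activation

Here $\phi(t)=t^2$, and we identify quadratic forms with symmetric matrices. To cover widths up to $d-1$, we use a list whose loss is invariant under rotations.

**Lemma G.1.** Suppose that

- $n\ge16$, $k_+\in\{1,n-1\}$ and $k_-\ge0$;
- $\mathcal K$ is the set of symmetric $n\times n$ matrices with at most $k_+$ positive and at most $k_-$ negative eigenvalues.

Then there is a list with $M>n^2$ marked entries whose loss has minimizers $A_1,\dots,A_M$ over $\mathcal K$, with value $\Lambda>0$ and $|r_j(A_j)|\ge\sqrt\Lambda/32$.

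*Proof.* Apply Fact A.2 with $p=2$. Use the marked entries $(c_j,1/M,n)$ and the unmarked entries $(e_i,2,1)$ for $i\in[n]$. Put $B=A-I$. Four-wise independence gives $\mathbb E[(c^\top Bc)^2]=(\operatorname{tr}B)^2+2\sum_{i\ne i'}B_{ii'}^2$. Hence
$$L_0(A)=(\operatorname{tr}A-n)^2+2\|A-I\|_F^2.$$
This loss is coercive and $\mathcal K$ is closed, so a minimizer $A^*$ exists. Since $I\notin\mathcal K$, we have $\Lambda>0$.

Let $\lambda$ be any eigenvalue of $A^*$. By rotation invariance, each $c_j$ is an eigenvector with eigenvalue $\lambda$ of some minimizer $A_j$. Then
$$|r_j(A_j)|=n|\lambda-1|/\sqrt M\ge|\lambda-1|/2.$$
It remains to find an eigenvalue with $|\lambda-1|\ge\sqrt\Lambda/16$.

If $k_+=n-1$, some eigenvalue is nonpositive, and $\Lambda\le L_0(I-e_1e_1^\top)=3$.

If $k_+=1$, then $\Lambda\le L_0(\frac n3e_1e_1^\top)=\frac23n(n+1)\le\frac34n^2$. So $\operatorname{tr}A^*\ge n-\sqrt\Lambda\ge n/8$. The only positive eigenvalue is at least the trace, which gives $\lambda-1\ge n/16\ge\sqrt\Lambda/16$. ∎

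**Theorem G.2 (Formal version of Theorem 5.1).** There is an absolute $c>0$ such that the following holds for $d\ge1/c$ and $\epsilon\le c$. If $m_+$ or $m_-$ lies in $[d-1]$, then $Q(\mathcal F)=\Theta(d^2/\epsilon^2)$. Otherwise $Q(\mathcal F)=\Theta(d^2/\epsilon)$.

*Proof.* In the second case, $\mathcal F$ is the positive semidefinite cone, its negative, or the space of all quadratic forms. Lemmas C.2 and E.1 give the claim.

In the first case, Lemma E.1 gives the upper bound. For the lower bound, we may negate labels and outputs and so assume $m_+\in[d-1]$. Split $x=(u,z)$ with $z\in\mathbb R^n$ as follows.

- If $m_+\le d/2$, let $n=d-m_++1$, $T=u_1^2+\dots+u_{m_+-1}^2$ and $k_+=1$.
- If $m_+>d/2$, let $n=m_++1$, $T=0$ and $k_+=n-1$.

In both cases $n\ge d/2$. Take $k_-=m_-$. Counting eigenvalues shows that $T(u)+G(z)\in\mathcal F$ exactly when $G\in\mathcal K$.

Place the list of Lemma G.1 on the subspace $u=0$. Lemma B.3 applies with the closed cone $\mathcal H=\mathcal F$, the networks $f_j=T+z^\top A_jz$, and $\gamma=1/32$. It gives $Q(\mathcal F)=\Omega(d^2/\epsilon^2)$. ∎

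**Theorem G.3 (Formal version of Theorem 5.2).** Suppose that

- $m=1$ and $a_1=1$;
- $d\ge400$ and $\epsilon\le2^{-13}$.

Then there is a finitely supported $D$ with the following property. No algorithm with a finite label budget, for every $Y$ and with probability at least $2/3$, outputs $h$ such that $\|h-f^*\|_D^2\le\epsilon\cdot\mathrm{OPT}$ for some optimal $f^*\in\mathcal F$.

*Proof.* Use Lemma G.1 with $n=d$, $k_+=1$ and $k_-=0$, so that $\mathcal K=\mathcal F$. Scale the weights so that $\Lambda=1$, and measure norms with these weights. This scaling does not affect the guarantee. Let $\gamma=1/32$, let $\sigma_j$ be the sign of $r_j(A_j)$, and fix any $\tau\in(0,1]$.

Every minimizer $f^*$ of $L_j$ satisfies $L_j(f^*)\le L_j(A_j)\le2-2\gamma\sqrt\tau$ and $L_0(f^*)\ge1$. By (2) and (3), $\sigma_jr_j(f^*)\ge\gamma$ and $L_0(f^*)\le6$.

An acceptable $h$ lies within distance $\sqrt{2\epsilon}\le\gamma/2$ of such an $f^*$. Hence $|r_j(h)|\ge\gamma/2$ and $L_0(h)\le9$. By (2), each $h$ is acceptable for at most $36/\gamma^2\le M/3$ perturbations.

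Lemma B.1 now forces a budget of at least $M/(3\tau)$. The distribution $D$ does not depend on $\tau$, and $\tau$ can be arbitrarily small. ∎
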